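# One-Step Lookahead Can Make the Equilibria of a Zero-Sum Security Game Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjectural Online Learning (COL), due to Hammar, Li, Stadler and Zhu, replaces the perfect Bayesian equilibrium of a security game by a steady state in which both players use rollout with limited lookahead. We show that this replacement can be harder to compute than the original. We take their advanced persistent threat game with 64 servers, their costs, discount factor and base strategies, correct conjectures, and one-step lookahead. We construct a finite observation function and a constant $\varepsilon_0>0$ such that no computable strategy pair uses only $\varepsilon_0$-optimal rollout actions after every history. With unlimited lookahead, such a pair is computable for every tolerance and every algebraic observation function. We also treat longer horizons in fully observed turn-based games with a fixed discount factor $\gamma$. There, with defender lookahead $\ell\ge2$ and a fully rational attacker, the problem is polynomial at tolerance $\gamma^\ell$ times the suboptimality of the base strategy, and PPAD-hard at every smaller constant multiple.

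## I. Introduction

Game-theoretic methods for intrusion response must run on a limited computational budget. A common remedy is rollout: a player looks a few steps ahead and evaluates the rest of the game with a fixed base strategy [5]. Hammar et al. [1] let both the attacker and the defender act in this way. They describe the steady state of their method, COL, as a variant of the Berk-Nash equilibrium [4]. They relate it to the perfect Bayesian equilibrium when both lookahead horizons are infinite [1, Cor. 1], and they list finite-sample bounds as future work.

Since exact equilibria are expensive, one would hope to complete this theory with an algorithm, or a convergence rate, for the steady state with short horizons. We prove that in general there is neither, even when there is nothing to learn about the model.

**Motivating example: two prices for one decision.** Suppose the attacker is almost indifferent about compromising one more server. If both players evaluate the game exactly, the defender is almost indifferent about that decision too. Under rollout the players use different evaluations, since each expects to revert to its own base strategy. A tiny incentive can then flip the attacker's decision, which changes the defender's evaluation by a much larger amount and flips an earlier recovery decision. Repeating this step carries one bit from arbitrarily far in the future to the present, despite discounting.

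**Contributions.**

1. We construct an instance of the advanced persistent threat (APT) game of [1], with one-step lookahead, in which every sufficiently accurate rollout equilibrium is uncomputable. Only the observation function is designed. The result allows history-dependent strategies and arbitrary tie-breaking.
2. We prove that the same approximate equilibria are computable when both horizons are infinite.
3. For fully observed turn-based games with a fully rational attacker, we find the exact tolerance at which the problem becomes PPAD-hard, for each fixed discount factor and each finite defender horizon $\ell\ge2$.

## II. Game Model of the APT Use Case

We recall the game of [1, §III].

### A. Actions, Dynamics and Costs

The state $s\in\{0,\dots,N\}$ counts compromised servers and starts at $0$. In each step the defender recovers ($\mathsf S$) or continues ($\mathsf C$), while the attacker attacks or waits. Recovery resets the state to $0$. If the defender continues, an attack moves $s<N$ to $s+1$ with probability $p_{\mathrm A}$. Otherwise the state is unchanged.

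The defender minimizes the $\gamma$-discounted sum of the costs $c$, and the attacker maximizes it. We use

$$\gamma=0.99,\quad p_{\mathrm A}=0.1,\quad c(s,\mathsf C)=c_s\triangleq s^{5/4},\quad c(s,\mathsf S)=1-2\cdot\mathbb 1_{s>0}. \tag{1}$$

### B. Observability and Strategies

After each transition the defender sees an observation drawn from $z(\cdot\mid s)$ on a finite set. A *history* $h$ lists the defender's actions and observations. The attacker sees $h$ and $s$.

A strategy pair $\pi=(y,x)$ consists of continuation probabilities $y(h)$ and attack probabilities $x(h,s)$. The belief-based strategies of [1] are a special case. A pair is *computable* if an algorithm evaluates these probabilities to any requested precision.

The belief $\mathbf b_h$ is obtained from $x$ by Bayes' rule. An observation of probability zero leads to an arbitrary belief with $\mathbf b_h(0)=0$. This is the natural convention: since $p_{\mathrm A}<1$, such an observation can only occur when the state is not $0$.

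**Assumption 1 (Base strategies).** The attacker's base strategy attacks with probability $0.05$. The defender's base strategy is a function of the belief. It continues if $1-\mathbf b(0)\le0.5$ and recovers if $1-\mathbf b(0)\ge0.9$.

The values in (1), the attack probability $0.05$ and a recovery threshold of $0.75$ appear in the hyperparameter table of [1]. The testbed there has $64$ servers, although the simulations use fewer.

## III. Problem Statement

Fix $\pi$ and lookahead horizons $\ell_{\mathrm D},\ell_{\mathrm A}$. The *rollout value* $Q_{\mathrm k}$ of an action of player $\mathrm k$ is the expected cost when $\mathrm k$ takes that action, plays optimally for $\ell_{\mathrm k}-1$ more steps, and then follows its base strategy. The opponent follows $\pi$ throughout, and beliefs are updated with $x$. The defender conditions on $h$ and the attacker on $(h,s)$. If $\ell_{\mathrm k}=\infty$, the action is followed by a best response.

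**Definition 1.** A pair $\pi$ is an *$\varepsilon$-rollout equilibrium* if, at every history and state, each action that has positive probability has a rollout value within $\varepsilon$ of that player's best.

For belief-based strategies, correct conjectures and $\varepsilon=0$, this is the bounded-rationality condition of the Berk-Nash equilibrium in [1, Def. 2(i)], as enforced by the rollout step of COL. A positive $\varepsilon$ covers players who estimate rollout values to within $\varepsilon/2$.

Definition 1 raises three questions.

- Can a rollout equilibrium of the APT game be computed approximately?
- Does a short horizon make this easier than an infinite one?
- What accuracy is attainable in polynomial time when the state is observed?

## IV. The Complexity of Rollout Equilibria

### A. One-Step Lookahead

Let $A_i$ be the set of indices $e$ such that Turing machine $e$ halts on input $e$ with output $i$. By diagonalization, no computable set contains $A_1$ and is disjoint from $A_0$.

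**Theorem 1.** *Assume (1), Assumption 1, $N\ge64$ and $\ell_{\mathrm D}=\ell_{\mathrm A}=1$. There are a finite observation function $z$ with algebraic entries, a constant $\varepsilon_0>0$ and a computable sequence of histories $h_0,h_1,\dots$ such that the following holds.*

*(A) In every $\varepsilon_0$-rollout equilibrium, the pair $(h_e,N-1)$ is reached from state $0$ with positive probability. The belief at $h_e$ is computable from $e$ and does not depend on the equilibrium. Moreover,*

$$e\in A_1\implies x(h_e,N-1)=1,\qquad e\in A_0\implies x(h_e,N-1)\le\tfrac12 .$$

*Hence no $\varepsilon_0$-rollout equilibrium is computable.*

*(B) If the defender's base strategy is continuous in the belief, an exact history-dependent rollout equilibrium exists.*

The proof is in Appendix A. Part (B) applies, for example, to the threshold $0.75$ smoothed over an arbitrarily short interval. Part (A) also applies to the unsmoothed threshold.

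**Corollary 1.** *In the game of Theorem 1 with correct conjectures, no Berk-Nash equilibrium is computable. If a computable sequence of pairs $(y_t,x_t)$ converges pointwise to an $\varepsilon_0$-rollout equilibrium $(y,x)$, then no computable function $T$ satisfies $|x_{T(e)}(h_e,N-1)-x(h_e,N-1)|\le1/5$ for all $e$.*

*Proof.* In either case, comparing an approximation of the attack probability with $3/4$ would separate $A_1$ from $A_0$. ∎

### B. Unlimited Lookahead

**Theorem 2.** *Assume (1) and $\ell_{\mathrm D}=\ell_{\mathrm A}=\infty$. For every $N$, every finite $z$ with algebraic entries and every $\varepsilon>0$, there is a computable $\varepsilon$-rollout equilibrium.*

The proof is in Appendix B. Theorems 1 and 2 apply to the same game and the same notion of approximation. The obstruction in Theorem 1 therefore comes from the limit on lookahead.

### C. Longer Horizons with Full Observability

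Now consider an arbitrary finite, turn-based, fully observed zero-sum game with rational data and pure stationary base strategies. Let $\Delta$ be the largest gap between the cost of the defender's base strategy and that of a best response, over all states and stationary attacker strategies. This is the worst case of the quantity that controls the rollout bound in [1, Thm. 3].

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$, a finite $\ell_{\mathrm D}=\ell\ge2$ and $\kappa>0$. Consider finding a stationary rollout equilibrium with tolerance $\kappa\gamma^\ell\Delta$ for the defender and $\varepsilon_{\mathrm A}$ for the attacker.*

*(A) If $\kappa\ge1$ and $\ell_{\mathrm A}=\infty$, this takes polynomial time, even for $\varepsilon_{\mathrm A}=0$.*

*(B) If $\kappa<1$, there is a constant $\varepsilon_{\mathrm A}>0$ for which it is PPAD-hard. This holds for every $\ell_{\mathrm A}\in\{1,2,\dots,\infty\}$, with at most two actions per state and costs in $[0,1]$.*

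The algorithm in (A) ignores the lookahead limit and returns the minimax strategies. By (B), its guarantee cannot be improved by any constant factor unless PPAD is solvable in polynomial time. The proof is in Appendix C.

### D. Discussion of the Results

Theorem 1 is a worst-case statement with the following limits.

- The observation function is engineered, $\varepsilon_0$ is very small, and the probability of $h_e$ decreases quickly with $e$.
- It concerns the computation of equilibrium actions. It does not say that COL incurs a high cost.
- Definition 1 forbids clearly inferior actions, as rollout does. We make no claim about players who take such actions with small probability.
- We do not prove existence for belief-based strategies or for a discontinuous base strategy. In those cases, any equilibrium that exists is uncomputable.

## V. Related Work

### A. Conjectural Learning and Zero-Sum Games

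COL is developed in [1], [2], and a related single-agent method in [3]. These works study the asymptotic consistency of conjectures, rather than the computability of the steady state. Horák et al. [6] approximate the value and optimal strategies of one-sided zero-sum games. Theorem 2 adds approximate optimality at every history and state, using the standard device of a strictly convex perturbation.

### B. Games with Limited Lookahead

Equilibria with limited foresight were studied by Jehiel [7] and by Mirrokni et al. [8]. The closest earlier work is by Kroer and Sandholm [9]. They prove PPAD- and NP-hardness in finite imperfect-information game trees where one player uses limited lookahead and a prescribed evaluation function. In our setting the evaluation must be the true cost of a base strategy against the opponent's actual strategy.

Stationary equilibria of *general-sum* discounted games are PPAD-hard at constant accuracy [10]–[12]. Theorem 3 uses the same style of gate simulation, through the Pure-Circuit problem [13]. It concerns zero-sum games and identifies the exact threshold.

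### C. Uncomputability

Exact threshold questions for discounted partially observed decision processes are undecidable [14], and exact best responses in discounted repeated games can be uncomputable [15]. Both obstacles disappear once an additive error is allowed. Theorem 1 holds at a fixed positive error in a single discounted game, and we know of no earlier result of this kind for limited-lookahead equilibria. The ideas of storing counters in probabilities [14], [16] and control states in additional counters [17] are borrowed.

## VI. Conclusion and Future Work

The steady state of COL admits no general algorithm and no computable rate of convergence in the sense of Corollary 1, even in the APT game with correct conjectures. With unlimited lookahead, approximate equilibria of the same game are computable. It remains open how few servers suffice for Theorem 1, and whether monotone likelihood ratios or smoothed action choices restore computability.

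## Appendix A: Proof of Theorem 1

We store the configuration of a counter machine in the belief. Rare observations execute the machine's steps, and the players' decisions pass its answer back to the start.

We choose rationals $\delta$ (small), $K$ (large), $\mu$ (small) and $\varepsilon_0$ (small), in this order. Constants in $O(\delta)$ depend only on $N$. The terms $o(1)$ and $O(\mu^2)$ refer to $\mu\to0$ with $\delta$ and $K$ fixed. All estimates are uniform over histories and strategies.

### A. The Counter Machine

By Minsky's theorem [18, Ch. 14], there is a deterministic two-counter machine that, started with counters $(2^e,0)$, accepts if $e\in A_1$ and rejects if $e\in A_0$. Each non-halting instruction either increments a counter, or tests a counter and decrements it if it is positive.

We add auxiliary control states. For a large enough $k$, encode instruction $j$ as $(j,k-j,0,0)$ and auxiliary state $j$ as $(0,0,j,k-j)$. A *position* $n\in\mathbb N^6$ consists of the two counters and a control code.

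A *move* $m\in\mathbb Z^6$ subtracts the code of its source, adds the code of its target if it has one, and may change a counter. Of the source and the target, one is an instruction and the other is auxiliary. The move is *legal* at $n$ if $n+m\ge0$, which forces the control state to be its source.

The finite move set $M$ has *ordinary*, *backup* and *exit* moves. Exit moves have no target.

- An increment is a path of two ordinary moves through a new auxiliary state.
- A test has such a path for the positive case, whose first move decrements the counter. It also has a backup move to a new auxiliary *check* state. From there, an ordinary move leads to the instruction for the zero case, and an exit move decrements the counter.
- The accepting instruction has one exit move, which leaves the counters unchanged. The rejecting instruction has no move.

Put $g_m=1/2$ for backup moves and $g_m=1/4$ otherwise. Let $y_*=1/(5|M|)$.

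### B. The Background Game

First suppose that there are only two observations, *quiet* and *alarm*. Quiet has probability $\eta_s$ in state $s$, with $\eta_0=1$. The *alarm rule* recovers exactly after an alarm.

Suppose that the defender uses this rule and the attacker attacks with probability $\xi_s$ in state $s$. The cost-to-go just before the observation is then the unique solution of

$$W_s=\eta_s\big[c_s+\gamma W_s+0.1\gamma\xi_s(W_{s+1}-W_s)\big]+(1-\eta_s)(\gamma W_0-1), \tag{2}$$

where $W_{N+1}\triangleq W_N$.

Let $U_s=\delta(0.495+\min\{s,N-1\})$. With $\xi\equiv0.05$, this vector satisfies (2) at $s=0$. For $s\ge1$ we *define* $\eta_s$ by requiring that it satisfies (2) at $s$. This gives

$$\eta_s=\frac1{1+c_s}+O(\delta),\qquad \eta_s\le0.51,\qquad \eta_N<\eta_{N-1}<\eta_{N-2}\le\frac1{170}.$$

Before the observation, the expected stage cost in every state is $O(\delta)$. Thus every attacker strategy has cost-to-go $O(\delta)$ against the alarm rule.

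Let $V$ solve (2) for the *reference attacker*, who has $\xi_s=1$ for $s\le N-2$ and $\xi_{N-1}=0$. Put $d=V_N-V_{N-1}$.

**Lemma 1.** *$V_0<V_1<\dots<V_N$. In particular $d>0$, whereas $U_N=U_{N-1}$.*

*Proof.* Let $D=V-U$. Subtracting the two instances of (2) gives

$$D_s=\gamma\eta_s(0.095\delta+0.9D_s+0.1D_{s+1})+\gamma(1-\eta_s)D_0\qquad(s\le N-2),$$

$$D_s=\gamma\eta_sD_s+\gamma(1-\eta_s)D_0\qquad(s\ge N-1).$$

So $D$ is a discounted sum of rewards in $[0,0.095\delta]$, and $0<(1-\gamma)D_0\le0.095\delta$.

Let $F=\max_{s\ge1}|D_s-\gamma D_0|$. The equations give $F\le0.51(0.095\delta+F)$, so $F\le0.1\delta$. Hence $V_{s+1}-V_s\ge0.8\delta$ for $1\le s\le N-2$. At $s=0$, (2) gives $0.1\gamma(V_1-V_0)=(1-\gamma)V_0>0$.

Finally, $D_s=\gamma D_0(1-\eta_s)/(1-\gamma\eta_s)$ for $s\ge N-1$. This expression strictly decreases in $\eta_s$, so $d>0$. ∎

Against the reference attacker, the excess cost of continuing over recovering in state $s$ is

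$$a_s=c_s+\gamma V_s+0.1\gamma\xi_s(V_{s+1}-V_s)-c(s,\mathsf S)-\gamma V_0 .$$

Thus $a_0=-1+O(\delta)$, and $a_s=1+c_s+O(\delta)$ for $s\ge1$. Define positive numbers $B,\sigma,\zeta$ by

$$\sigma=0.01\gamma^2B\eta_{N-1}d,\qquad a_0+Ba_{N-2}=-1.1\sigma,\qquad \zeta=0.81\gamma^2d/a_N. \tag{3}$$

Then $B=\eta_{N-2}+O(\delta)$, and $d,\sigma,\zeta=O(\delta)$.

### C. The Observation Function

We add *rare* observations: one for each move, and three *input* observations. Let $z_0=1-|M|\mu-3\mu^2$.

Quiet has probability $z_0$ in state $0$, probability $\eta_s$ for $1\le s<N$, and a probability $\hat\eta$, chosen below, in state $N$. Move $m$ has probability $\mu\lambda_m(s)$, as follows.

| State $s$ | $\lambda_m(s)$ |
|---|---|
| $0$ | $1$ |
| $3$ | $K$ |
| $3i+1$ for $i=1,\dots,6$ | $z_0K^{-2m_i}/\eta_s$ |
| $N-2$ | $z_0/\eta_s$, or $0$ for an exit move |
| $N$ | $g_m\zeta$ |
| all others | $0$ |

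Each input observation has probability $\mu^2\lambda(s)$ with $\lambda(0)=1$. These $\lambda$ are specified in part E. They are bounded rational functions of $\mu$ and do not involve $\hat\eta$. Alarm takes the remaining probability, which is zero in state $0$.

To choose $\hat\eta$, we use a finite-state defender strategy, the *guarded rule*. It counts consecutive quiet observations, up to two. A recovery sets the count to zero, and the observation directly after a recovery is ignored. The rule recovers after an alarm, and after a move observation that arrives at count two. Otherwise it continues.

Let $W^\circ_s$ be its cost against the attacker's base strategy, starting just before an observation, in state $s$ and at count one. Let $G$ be the corresponding excess cost of continuing over recovering in state $N$ at count zero. We require

$$W^\circ_N-W^\circ_{N-1}=\mu G\zeta\Big(\sum_m g_m-\tfrac18\Big). \tag{4}$$

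Both sides are rational functions of $(\hat\eta,\mu)$ and are continuous near $(\eta_N,0)$. At that point $W^\circ=U$ and $G=G_0\triangleq c_N+1+\gamma(U_N-U_0)>0$.

For $\mu=0$, the difference $W_s^\circ-U_s$ equals $(\hat\eta-\eta_N)G_0$ times the expected discounted number of visits to $N$ from $s$. That number is larger from $N$ than from $N-1$. So the left side of (4) has the sign of $\hat\eta-\eta_N$. By the intermediate value theorem, (4) has a solution $\hat\eta=\eta_N+o(1)$. It is a root of a nonzero polynomial with algebraic coefficients, and is therefore algebraic.

### D. Equilibrium Behavior

Fix an $\varepsilon_0$-rollout equilibrium. When $\mathbf b(0)>0$, define the odds $w(s)=\mathbf b(s)/\mathbf b(0)$ and the *load* $L=\sum_{s\ge1}w(s)(1+c_s)$. Note that $\sum_{s\ge1}w(s)\le L/2$.

**Lemma 2.** *There is a constant $\Lambda$, depending only on $N$, such that at every history:*

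1. *If $L\le1.2$, then after $\mathsf C$ and quiet the load is at most $0.8$, whatever the attacker does.*
2. *If $L\le0.8$, then $y=1$.*
3. *If $\mathbf b(0)\le1/\Lambda$, then $y=0$.*
4. *If $L\le1.2$ and $y\ge y_*$, then $x(\cdot,s)=1$ for all $s\le N-2$.*

*Proof.* 1) The new load is at most $(1+O(\delta)+o(1))(0.1+L/2)/0.9$, and $0.7/0.9<0.8$.

2) Suppose $L\le1.2$. By 1), after either action the base strategy agrees with the alarm rule until a rare observation occurs. Hence, for any $x$,

$$Q_{\mathrm D}(\mathsf C)-Q_{\mathrm D}(\mathsf S)=\mathbf b(0)(L-1)+O(\delta)+o(1).$$

For $L\le0.8$ this is below $-0.1$.

3) For large $\Lambda$, the base strategy recovers in the next step after both quiet and alarm. Up to $O(1/\Lambda+\delta)+o(1)$, we thus have $Q_{\mathrm D}(\mathsf C)\ge1-\gamma$ and $Q_{\mathrm D}(\mathsf S)=-1$. This also holds for any $x$.

4) By 1)–3), from the next step on the defender's actual strategy agrees with the alarm rule until a rare observation occurs. So the rollout value of attacking exceeds that of waiting by $0.1\gamma y\,(U_{s+1}-U_s+o(1))>\varepsilon_0$. ∎

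A belief *stores* position $n$ if

$$w(3i+1)=K^{-2n_i-1}\ \ (i=1,\dots,6),\qquad w(N-2)=B,\qquad a_Nw(N)\le\sigma,$$

and $w(s)=0$ for all other $s\ge1$. Its load is $1+O(\delta)+O(1/K)\le1.2$.

A history is *active for $n$* if its belief is the one obtained from a belief storing $n$ by $\mathsf C$, attacks in all states $s\le N-2$, and quiet. By Lemma 2, at an active history the defender continues and the attacker attacks in all those states.

In Lemmas 3–5, $h$ is active for $n$, and $hm$ is $h$ followed by $\mathsf C$ and observation $m$. We abbreviate $x=x(h,N-1)$ and $y_m=y(hm)$.

**Lemma 3.** *If $m$ is illegal, then $y_m=0$. If $m$ is a legal exit move, the load at $hm$ is at most $0.8$ and $y_m=1$. For any other legal $m$, the belief at $hm$ stores $n+m$ and satisfies $a_Nw(N)=\sigma(g_mx+O(\delta)+o(1))$.*

*Proof.* Follow the two steps from the storing belief, whose odds we call $w^-$. Mass moves up by at most two states. So state $3$ stays empty, and the states $3i+1$ and $N-2$ receive nothing from below.

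By the table, $w(3i+1)$ is multiplied by $K^{-2m_i}$. The odds $w(N-2)$ are preserved, or erased if $m$ is an exit move. Further,

$$w(N)=\frac{g_m\zeta\,\big(0.01\,xB\eta_{N-1}+\hat\eta\,w^-(N)\big)}{0.81z_0},$$

which by (3) has the stated form. All other odds vanish.

If $m$ is illegal, some $w(3i+1)$ is at least $K\ge\Lambda$. If $m$ is a legal exit move, the load is $O(\delta+1/K)$. Lemma 2 completes the proof. ∎

**Lemma 4 (The attacker's decision).** *If some $y_m=1$, then $x=1$. If $x>0$, then some $y_m\ge y_*$.*

*Proof.* Consider the continuations of $h$ that contain no input observation and at most one move observation. We claim that, along those which its own actions allow, the defender follows the guarded rule started at count one, except at the histories $hm$.

Before the move observation, this follows from Lemma 2. For the move observation there are three cases.

- *It arrives at count two.* The two preceding quiet observations give $w(2)\ge\eta_1\eta_2/81$. The move then gives $w(3)\ge K\eta_1\eta_2/729\ge\Lambda$, so the defender recovers.
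- *It arrives after a recovery, at a count below two.* The state is then at most $2$, so the new belief is concentrated on $0$ and the defender continues.
- *It arrives directly after $h$.* By Lemma 3, either the defender recovers or the load is at most $1.2$.

In each case, Lemma 2 shows that the defender follows the alarm rule until the next rare observation. This proves the claim.

The excluded continuations have probability $O(t^2\mu^2)$ within $t$ steps, so they affect discounted costs by $O(\mu^2)$. State $N-1$ emits no move observation. Hence the attacker's base evaluations of entering $N-1$ and $N$ are, up to $O(\mu^2)$,

$$W^\circ_{N-1}\qquad\text{and}\qquad W^\circ_N-\mu G\zeta\sum_mg_m(1-y_m).$$

By (4), the advantage of attacking at $(h,N-1)$ is

$$0.1\gamma\mu G\zeta\Big(\sum_mg_my_m-\tfrac18\Big)+O(\mu^2).$$

For small $\mu$ and then small $\varepsilon_0$, a sum $\sum_m g_my_m\ge1/4$ forces $x=1$, and $x>0$ forces $\sum_m g_my_m\ge1/10$. Both statements follow from $1/4\le g_m\le1/2$. ∎

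**Lemma 5 (The defender's decision).** *Let $m$ be legal and not an exit move. Let $h^+$ be $hm$ followed by $\mathsf C$ and quiet, and let $x^+=x(h^+,N-1)$.*

1. *If $y_m<1$, then $g_mx+x^+\ge1.08$.*
2. *If $y_m\ge y_*$, then $h^+$ is active for $n+m$ and $g_mx+x^+\le1.12$.*

*Proof.* We evaluate $R=(Q_{\mathrm D}(\mathsf C)-Q_{\mathrm D}(\mathsf S))/\mathbf b(0)$ at $hm$, which we call time $0$. Up to $o(1)$, we may do so in the background game with the alarm rule as the base strategy.

Against the reference attacker, (3) and Lemma 3 give

$$\sum_{s\ge0}w(s)a_s=\sigma\big(g_mx-1.1+O(\delta)\big)+O(1/K)+o(1).$$

Now telescope $V$ along the play of the actual attacker. At each time $t$ at which the defender continues, in state $s$ and with attack probability $\xi$, the actual attacker adds $0.1\gamma^{t+1}(\xi-\xi_s)(V_{s+1}-V_s)$ to the cost.

For $s\le N-2$ these terms vanish at all times $t\ge1$, by Lemma 2. At time $0$ they affect only $Q_{\mathrm D}(\mathsf C)$. They are nonpositive by Lemma 1, and zero if $y_m\ge y_*$.

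State $N-1$ is empty at time $0$. Its terms fall into three groups.

- *Time $1$.* The contribution to $R$ is $\sigma\,x(hm,N-2)\,x^+$.
- *Later times, on paths that start in $N-2$ and have had no recovery.* Time $t$ requires one successful attack and $t$ quiet observations. The total is at most $\sigma\sum_{t\ge2}t\,170^{-(t-1)}<0.012\sigma$.
- *Paths that climb from state $0$.* The total initial weight is at most $1.6$, and the discounted number of entries into state $1$ is at most $100$. State $s\ge1$ is passed before an alarm with probability at most $0.1\eta_s/(1-\eta_s)\le0.21\eta_s\le0.11$. The expected number of quiet observations after entering $N-1$ is at most $2\eta_{N-1}$. So for either first action the total is at most $7\cdot0.11^{N-3}\eta_{N-2}\eta_{N-1}d<0.001\sigma$.

Choose the constants so that all other errors, together with $\varepsilon_0/\mathbf b(0)$, total at most $0.005\sigma$. If $y_m<1$, then $R\ge-\varepsilon_0/\mathbf b(0)$, which gives 1). If $y_m\ge y_*$, Lemma 2 forces attacks at $hm$ in all states $s\le N-2$, so $h^+$ is active. Also $R\le\varepsilon_0/\mathbf b(0)$, which gives 2). ∎

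Call a position *high* if $x=1$ at every history active for it, and *low* if $x\le1/2$ at every such history.

**Lemma 6.**

1. *A position without legal moves is low. A position with a legal exit move is high.*
2. *Let $m$ be legal at $n$ and not an exit move. Suppose that either $m$ is the only legal move, or $m$ is ordinary and the only other legal move is a backup move to a high position. If $n+m$ is high, then $n$ is low. If $n+m$ is low, then $n$ is high.*

*Proof.* Part 1) follows from Lemmas 3 and 4.

For part 2), first let $n+m$ be high and suppose $x>0$. Some legal move $m'$ has $y_{m'}\ge y_*$, and it leads to a high position. Lemma 5.2 gives $g_{m'}x\le0.12$, so $x\le0.48$.

Now let $n+m$ be low, and suppose $y_m<1$. Lemma 5.1 gives $g_mx+x^+\ge1.08$. Hence $x^+>1/2$, so $h^+$ is not active for $n+m$, and $y_m<y_*$.

We also have $g_mx\ge0.08$. By Lemma 4, a different legal move $m'$ has $y_{m'}\ge y_*$. Thus $m$ is ordinary, so $x\ge0.32$. But $m'$ is a backup move to a high position, so Lemma 5.2 gives $x\le0.24$. This contradiction shows that $y_m=1$, and Lemma 4 gives $x=1$. ∎

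### E. Proof of Theorem 1.A

Accepting positions are high and rejecting positions are low. We claim that each machine step passes either property back to the preceding configuration.

For an increment, apply Lemma 6.2 twice. For a test of a positive counter, the check position has a legal exit move and is high, so Lemma 6.2 applies twice along the ordinary path. For a test of a zero counter, the backup move and the following ordinary move are the only legal ones, and the lemma again applies twice.

By induction along a halting run, the initial position with counters $(2^e,0)$ is high if $e\in A_1$ and low if $e\in A_0$.

It remains to reach an active history for this position. Start in state $0$ and take $N-2$ quiet observations. Lemma 2 determines all relevant actions, and the states $0,\dots,N-2$ now have known positive odds. Define the three input observations as follows, with $\lambda=0$ in all states $s\ge1$ that are not mentioned.

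- *Init.* Choose $\lambda$ on the states $3i+1$ and $N-2$ so that the next belief is the one storing the initial position with counters $(0,0)$, except that $w(N-2)=B/2$.
- *Add.* Let $\lambda(4)=K^{-2}$, and let $\lambda=1$ on the other states $3i+1$ and on $N-2$. This increments the first counter.
- *Run.* Let $\lambda(s)=\eta_s/z_0$ for $1\le s\le N-3$, and $\lambda(s)=2\eta_s/z_0$ for $s\in\{N-2,N-1\}$. This acts like quiet and restores the factor $2$.

Let $h_e$ consist of the $N-2$ quiet observations, init, $2^e$ copies of add, and run, with action $\mathsf C$ throughout. Every load along $h_e$ is at most $0.8$. By Lemma 2, the defender does continue and the attacker does attack in all states $s\le N-2$.

So $h_e$ has positive probability and is active for the required position. Its belief is explicit and gives positive probability to $N-1$. A computable equilibrium would now separate $A_1$ from $A_0$. ∎

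### F. Proof of Theorem 1.B

Call a history *open* if every observation since the last recovery, or since the start, is possible in state $0$. At all other histories $\mathbf b(0)=0$. There we fix $y=0$, which is optimal for every $x$ by the proof of Lemma 2.3.

The remaining probabilities range over a countable product of unit intervals, which is compact and convex. At an open history the belief is continuous in $x$, because $p_{\mathrm A}<1$ keeps the denominator in Bayes' rule away from zero. With a continuous base strategy, discounting then makes all remaining rollout values continuous in $\pi$.

The correspondence of optimal mixed actions therefore has a closed graph and nonempty convex values. The Fan–Glicksberg theorem gives a fixed point. ∎

## Appendix B: Proof of Theorem 2

Fix a rational $\tau\in(0,0.01]$. Add $\tau y^2$ to each stage cost, and subtract $\tau x^2$ whenever the defender continues. Define open histories as in Appendix A-F, and fix $y=0$ at the others.

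Define a map $\Phi$ on strategy pairs, using the perturbed continuation values of the given pair. It replaces $y(h)$ at each open history by the one-step minimizer. It replaces each $x(h,s)$ by the one-step maximizer conditional on $\mathsf C$. Each new probability is a clipped linear function of expected continuation values. So $\Phi$ is continuous and computable, and the Schauder–Tychonoff theorem gives a fixed point.

At a fixed point, the loss from any deviation is the expected discounted sum of its one-step losses. These are at least $\tau(y'-y)^2$ for the defender and $y\tau(x'-x)^2$ for the attacker. Thus a fixed point is a saddle point of the subgame at every open history. The same holds if the first defender action of the subgame is fixed to $\mathsf C$.

**Uniqueness.** Let $(y,x)$ and $(y',x')$ be fixed points whose beliefs agree at an open history $h$. Saddle points are interchangeable, so in both subgames $y'$ is a best response to $x$ and $x'$ is a best response to $y$.

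The loss bounds give $y'(h)=y(h)$, and $x'(h,s)=x(h,s)$ whenever $\mathbf b_h(s)>0$. Hence the beliefs agree at all open successors of $h$. They also agree at the start and after every recovery. By induction, $y'=y$.

Both $x$ and $x'$ now solve the same discounted Bellman equation, whose conditional maximizers are unique. So $x'=x$.

**Computability.** To approximate one coordinate of the fixed point, search for a short open rational interval $I$ with the following property: the distance between $\pi$ and $\Phi(\pi)$ has a positive minimum over the pairs whose coordinate lies outside $I$. Such an interval exists by compactness and uniqueness, and any such interval contains the coordinate. These minima are computable, so a dovetailed search terminates.

**Optimality.** All subgames that follow a recovery have the same value $v$. Always recovering shows that $v\le100$. At a history that is not open, recovering costs $\gamma v-1$. Continuing once costs at least $1-\tau+\gamma(\gamma v-1)$, which is larger. So fixing $y=0$ there loses nothing.

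The first-order conditions show that every action in use is within $2\tau$ of the best in the perturbed game. Removing the perturbation changes each best-response value by $O(\tau/(1-\gamma))$. For small $\tau$, the fixed point is therefore an $\varepsilon$-rollout equilibrium. ∎

## Appendix C: Proof of Theorem 3

### A. Proof of Theorem 3.A

For fixed $\gamma$, optimal pure stationary strategies of a turn-based zero-sum game can be found in polynomial time [19]. Let $V^\star$ and $Q^\star$ be the minimax state and action values.

Against the optimal attacker, the cost of the defender's base strategy lies in $[V^\star,V^\star+\Delta]$. By monotonicity of the Bellman operator, $Q^\star\le Q_{\mathrm D}\le Q^\star+\gamma^\ell\Delta$. The minimax defender minimizes $Q^\star$, so its actions are within $\gamma^\ell\Delta$ of minimizing $Q_{\mathrm D}$. The minimax attacker is an exact best response. ∎

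### B. Proof of Theorem 3.B

We reduce from Pure-Circuit, which is PPAD-complete [13]. Each variable is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to two kinds of gates.

- **NOR.** The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- **PURIFY.** At least one of the two outputs is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Construction.** Let $\alpha,\rho>0$ be small rational constants. There is a cost-free absorbing sink. There is also a defender state, the *trap*, with two actions that lead to the sink. Its base action costs $1$ and the other action costs $0$. All other base actions are arbitrary.

Each variable $v$ has a defender state $d_v$ and attacker states $a_v^0,a_v^1$, all with actions $0$ and $1$. Action $i$ at $d_v$ costs $i\rho$ and leads to $a_v^i$.

Suppose the attacker takes action $j$ at $a_v^i$. With probability $1-\alpha$, play moves to the sink if $j=i$. If $j\ne i$, it instead moves through $\ell-2$ cost-free states to the trap. With probability $\alpha$, play moves as specified below, or to the sink if nothing is specified. Unspecified costs are zero.

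- If $v=\mathrm{NOR}(u,u')$, action $0$ moves to $d_u$ or $d_{u'}$ with equal probability. Action $1$ has immediate cost $\gamma\alpha\rho/4$.
- If $v$ is an output of $\mathrm{PURIFY}(u)$, action $1$ moves to $d_u$. Action $0$ has immediate cost $\gamma\alpha\rho/4$ for the first output and $3\gamma\alpha\rho/4$ for the second.

The trap is visited at most once, so $\Delta\le1+\rho/(1-\gamma)$. Since $\kappa<1$, we can choose $\alpha\le(1-\gamma)/8$ and $\rho$ such that

$$\kappa\gamma^\ell\Big(1+\frac\rho{1-\gamma}\Big)<\gamma^\ell-2\alpha-\frac\rho{1-\gamma}. \tag{5}$$

Put $\varepsilon_{\mathrm A}=\gamma\alpha\rho/9$.

**Correctness.** Consider a solution, and let $p_v$ be the probability of action $1$ at $d_v$. By (5), the defender takes the free action at the trap.

Every attacker strategy therefore has cost in $[0,\alpha\rho/(1-\gamma)]$ from each attacker state. Its cost from $d_u$ is within $\rho/8$ of $\rho p_u$. For any $\ell_{\mathrm A}$, the advantage of action $1$ at both $a_v^0$ and $a_v^1$, divided by $\gamma\alpha\rho$, is thus within $1/8$ of

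$$\tfrac14-\tfrac12(p_u+p_{u'}),\qquad p_u-\tfrac14,\qquad\text{or}\qquad p_u-\tfrac34,$$

for NOR and the two outputs of PURIFY, respectively. If this quantity is at least $1/4$, both attacker states take action $j=1$. If it is at most $-1/4$, both take $j=0$.

Suppose that both take action $j$. Then action $1-j$ at $d_v$ reaches the trap after exactly $\ell$ steps with probability at least $1-\alpha$. The base strategy takes over there, so its rollout value is at least $(1-\alpha)\gamma^\ell$. Action $j$ has rollout value at most $\alpha+\rho/(1-\gamma)$. By (5), $p_v=j$.

Assign $p_v$ to $v$ if $p_v\in\{0,1\}$, and $\bot$ otherwise. The displayed quantities show that every NOR gate is satisfied and that PURIFY copies an input in $\{0,1\}$. For an arbitrary input, the first output of PURIFY is $1$ if $p_u\ge1/2$, and the second is $0$ if $p_u\le1/2$. So the assignment solves the instance. ∎
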